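# Superlinear Unconstrained Methods for Generalized Complementarity Problems with an Error Bound and a Directionally Differentiable Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a variable metric method for complementarity problems over a closed convex cone with a continuously differentiable mapping. Its fast steps use only values and gradients of the implicit Lagrangian. It converges globally on solvable monotone Lipschitz problems, and locally under an error bound. If the error bound holds at the limit and the projection onto the cone is directionally differentiable, the convergence is R-superlinear. Neither strict complementarity nor local uniqueness is required. For polyhedral, second-order and semidefinite cones and a locally Lipschitz Jacobian, the error bound alone gives an order greater than one, and order two at isolated solutions. We also show that for arbitrary cones no deterministic method based on projections can guarantee more than linear convergence. Finally, no deterministic method using only function values has order greater than one on all strongly monotone, strongly semismooth equations in two or more variables.

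## 1. Introduction

Let $X\subset R^n$ be a closed convex cone with dual cone $X^*$, and let $F:R^n\to R^n$ be continuously differentiable. The generalized complementarity problem (GCP) asks for a point $x$ with

$$x\in X,\qquad F(x)\in X^*,\qquad \langle F(x),x\rangle=0. \tag{1.1}$$

Peng and Yuan [16] extended the implicit Lagrangian of Mangasarian and Solodov [14] to (1.1). It is a differentiable function $M\ge0$ whose zeros are the solutions. Its value and gradient require two projections onto $X$ and no derivative of the projection. Under a generalized strict complementarity condition and a rank condition, they proved that $M$ has a positive definite Hessian at a solution. This is the setting in which unconstrained methods are expected to be fast.

These conditions are restrictive, and each test problem of [16] has a solution violating them. The first has a degenerate solution, the solutions of the second are not isolated, and in the third both $x^*$ and $F(x^*)$ lie on the curved boundary of a second-order cone. One would like to know when $M$ can be minimized superlinearly without such conditions.

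The known results cover parts of this question.

- The quasi-Newton theory of [3], [11] assumes that the relevant mapping is differentiable at the solution. This is avoided in [9], [20] by using polyhedral or other explicit structure, and in [17] for one variable and for certain composite equations.
- Semismooth Newton methods [18] need generalized Jacobians of the projection, together with nonsingularity, or with an error bound and strict complementarity [10].
- For the orthant, degenerate and nonisolated solutions are treated in [5] by identifying index sets. Newton methods in the framework of [7] solve a generalized equation at each step. The LP-Newton method [6] needs approximation conditions that are uniform near the solution set.

The closest work to ours is that of Charisopoulos and Davis [2]. They minimize a sharp function superlinearly when its linearizations nearly vanish on the solution set, uniformly over nearby solutions. Our inner iteration with parameter zero is their bundle step, and is also a limiting case of Shor's space dilation method [19]. The use of Euler's identity to locate a minimizer goes back to Jacobson and Oksman [12]. We add two ingredients. First, $M$ satisfies an approximate Euler identity at every solution where the projection is directionally differentiable. Second, with a suitable acceptance test this identity is needed only at the limit of the iterates, so no uniformity over the solution set is required.

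Our main result is that a local error bound and directional differentiability of the projection suffice for superlinear convergence, with a bounded number of projections and rank-one updates per iteration. To our knowledge this is new even for the semidefinite cone. Section 2 contains the assumptions and the Euler identity, and Section 3 the method and its analysis. In Section 4 we prove that directional differentiability cannot be omitted, and that the order of convergence obtained has no counterpart for general nonsmooth equations. Two examples are given in the last section. All rates are asymptotic and refer to exact arithmetic.

## 2. Preliminaries

Let $S$ be the solution set of (1.1), let $P$ be the Euclidean projection onto $X$, and put

$$r_t(x)=x-P(x-tF(x)),\qquad t>0.$$

Then $r_t(x)=0$ if and only if $x\in S$. For a fixed $\alpha>1$ the implicit Lagrangian is

$$M(x)=\langle F(x),x\rangle+\frac1{2\alpha}\Big(\|P(x-\alpha F(x))\|^2-\|x\|^2+\|P_{X^*}(F(x)-\alpha x)\|^2-\|F(x)\|^2\Big). \tag{2.1}$$

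In [16] one may also use the projection $P_{X,G}$ in the norm of a symmetric positive definite matrix $G$. A linear change of variables reduces this to $G=I$, so general $G$ appears only in Section 4.

The following facts are known; see [16], [23] for (2.2) and (2.3), and [8] for (2.4).

**Lemma 2.1.** *$M$ is continuously differentiable, and*

$$\nabla M=\big(F'^{\,T}-\alpha^{-1}I\big)r_\alpha-\big(F'^{\,T}-\alpha I\big)r_{1/\alpha}, \tag{2.2}$$

$$\frac{\alpha^2-1}{2\alpha}\|r_{1/\alpha}\|^2\le M\le\frac{\alpha^2-1}{2\alpha}\|r_\alpha\|^2, \tag{2.3}$$

$$\|r_t\|\le\|r_{t'}\|\le (t'/t)\|r_t\|,\qquad 0<t<t'. \tag{2.4}$$

Define $f=\sqrt M$ and, outside $S$, $g=\nabla f=\nabla M/(2f)$. By Lemma 2.1, $f$ is within constant factors of $\|r_t\|$ for each fixed $t$. Since $r_t$ is locally Lipschitz, near any solution there is $L\ge1$ with

$$\|g(x)\|\le L,\qquad f(x)\le L\,\mathrm{dist}(x,S). \tag{2.5}$$

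We use two assumptions on a solution $x^*$. The first is the usual local error bound.

**Assumption 1.** There is $\mu\in(0,1]$ such that $f(x)\ge\mu\,\mathrm{dist}(x,S)$ for all $x$ near $x^*$.

**Assumption 2.** $P$ is directionally differentiable at $z_t=x^*-tF(x^*)$ for $t=\alpha$ and $t=1/\alpha$.

As $P$ is Lipschitz, Assumption 2 gives

$$P(z_t+h)=x^*+P'(z_t;h)+o(\|h\|). \tag{2.6}$$

**Definition 2.1.** *Assumption 2 holds with order $\gamma\in(0,1]$ if the remainders in (2.6) are $O(\|h\|^{1+\gamma})$ and $F'(x^*+h)-F'(x^*)=O(\|h\|^\gamma)$.*

Assumption 2 holds at every solution when $X$ is semialgebraic or, more generally, definable in an o-minimal structure [1]. It holds with order one when $F'$ is locally Lipschitz and $X$ is a product of polyhedral, second-order and semidefinite cones, because $P$ is then strongly semismooth [4], [21]. Projections onto general convex sets need not be directionally differentiable [13].

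At a degenerate solution $M$ need not have a Hessian. The next lemma shows that it retains one property of a quadratic form.

**Lemma 2.2.** *Under Assumption 2,*

$$2M(x)-\langle\nabla M(x),x-x^*\rangle=o(\|x-x^*\|^2). \tag{2.7}$$

*If the assumption holds with order $\gamma$, the right side is $O(\|x-x^*\|^{2+\gamma})$.*

*Proof.* By (2.6) and the nonexpansiveness of $P$,

$$r_t(x^*+h)=h-P'\big(z_t;h-tF'(x^*)h\big)+o(\|h\|)$$

for $t=\alpha,1/\alpha$. Hence (2.2) gives $\nabla M(x^*+h)=T(h)+o(\|h\|)$, where $T$ is positively homogeneous of degree one. Therefore

$$M(x^*+h)=\int_0^1\langle\nabla M(x^*+sh),h\rangle\,ds=\tfrac12\langle T(h),h\rangle+o(\|h\|^2),$$

and (2.7) follows. In the case of order $\gamma$, each $o(\|h\|)$ above is $O(\|h\|^{1+\gamma})$. ∎

Dividing (2.7) by $2f$, we obtain a positive function $\omega$, with $\omega(d)\to0$ as $d\to0$, such that for small $d$

$$|f(y)-\langle g(y),y-x^*\rangle|\le\frac{\omega(d)\|y-x^*\|^2}{4nf(y)}\le\frac{\omega(d)d^2}{f(y)} \tag{2.8}$$

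whenever $y\notin S$ and $\|y-x^*\|\le2\sqrt n\,d$. In the case of order $\gamma$ we take $\omega(d)$ to be a multiple of $d^\gamma$. Thus each evaluation of $M$ and $\nabla M$ supplies one approximate linear equation for $x^*$.

## 3. Superlinear unconstrained methods for GCP

We combine these equations by rank-one updates. A *sweep* from $x$ with parameter $\lambda\ge0$ starts with $y_0=x$, $H_0=I$ and computes

$$y_{i+1}=y_i-\frac{f(y_i)\,w_i}{\lambda^2+\langle g_i,w_i\rangle},\qquad H_{i+1}=H_i-\frac{w_iw_i^T}{\lambda^2+\langle g_i,w_i\rangle}, \tag{3.1}$$

where $g_i=g(y_i)$ and $w_i=H_ig_i$. It makes $n$ steps if $\lambda=0$ and $2n$ steps if $\lambda>0$. It stops earlier if $f(y_i)=0$ or the denominator vanishes. Each step costs one evaluation of $M$ and $\nabla M$, and $O(n^2)$ operations.

Part (ii) of the next lemma is essentially the estimate of [2]. Parts (i) and (iii) use no error bound, and $x^*$ need not be the solution nearest to any $y_i$.

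**Lemma 3.1.** *Let $x^*$ satisfy Assumption 2. There are $C,d_0>0$ such that, if $\|x-x^*\|\le d$ and $0<d\le d_0$, the sweep from $x$ contains a point $y$ with*

$$\|y-x\|\le3\sqrt n\,d,\qquad f(y)\le\tau d, \tag{3.2}$$

*where*

*(i) $\tau\le C\omega(d)^{1/(n+2)}$ if $\lambda=0$;*

*(ii) $\tau\le C\omega(d)$ if $\lambda=0$ and $x^*$ is an isolated solution satisfying Assumption 1;*

*(iii) $\tau\le C\sqrt\lambda$ if $\omega(d)^{2/3}\le\lambda\le1$.*

*Proof.* Write $\omega=\omega(d)$ and $e_i=y_i-x^*$. It suffices to find $i$ with $\|e_i\|\le2\sqrt n\,d$ and $f(y_i)\le\tau d$.

We prove (i) and (ii) together. Put

$$\tau=\big(2(3L)^n\omega\big)^{1/(n+2)},\quad \nu=\tau\quad\text{in case (i)};\qquad \tau=2(3L/\mu)^n\omega/\mu,\quad\nu=\mu\quad\text{in case (ii)},$$

and let $\varepsilon=\omega/\nu$. In both cases $(3L/\nu)^n\varepsilon=\tau/2$, and $\tau\le1$ if $d_0$ is small. If $\|e_i\|\le2d$ and $f(y_i)>\tau d$, then (2.8) yields

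$$|f(y_i)-\langle g_i,e_i\rangle|\le\varepsilon d. \tag{3.3}$$

In case (ii) this uses $f(y_i)\ge\mu\|e_i\|$.

Let $A_i=L\|(I-H_i)e_i\|+\varepsilon d$. We show by induction that, as long as $f(y_j)>\tau d$ for all $j<i$, the point $y_i$ is generated, $H_i$ is an orthogonal projector of rank $n-i$, and

$$H_ie_i=H_ie_0,\qquad A_i\le(3L/\nu)^i\varepsilon d. \tag{3.4}$$

This is clear for $i=0$. If it holds for $i$, then $A_i\le\tau d/2$, $\|H_ie_i\|\le d$ and $\|e_i\|\le2d$. If $f(y_i)\le\tau d$ we are done. Otherwise (3.3) gives

$$|f(y_i)-\langle w_i,e_i\rangle|\le A_i<f(y_i)/2,$$

so $\|w_i\|\,\|H_ie_i\|>f(y_i)/2$. In both cases $f(y_i)\ge\nu\|H_ie_i\|$, and hence $\|w_i\|>\nu/2$. In particular $H_i\ne0$, so $i<n$.

Since $\langle g_i,w_i\rangle=\|w_i\|^2$, the next step is defined, and $H_{i+1}$ is the projector obtained by removing the direction $w_i$ from the range of $H_i$. Thus $H_{i+1}e_{i+1}=H_{i+1}e_0$ and

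$$(I-H_{i+1})e_{i+1}=(I-H_i)e_i+\frac{\langle w_i,e_i\rangle-f(y_i)}{\|w_i\|^2}\,w_i .$$

It follows that $A_{i+1}\le(1+2L/\nu)A_i\le(3L/\nu)A_i$, which completes the induction. Since $f(y_i)>\tau d$ forces $i<n$, the required point occurs for some $i\le n$.

For (iii) we use the standard determinant argument for recursive least squares. Let

$$\tau=(2n+1)^{1/2}(1+2nL^2)^{1/4}\sqrt\lambda,\qquad V_i=\lambda^2I+\sum_{j<i}g_jg_j^T,\qquad p_i=\langle g_i,V_i^{-1}g_i\rangle .$$

The Sherman–Morrison formula gives $H_i=\lambda^2V_i^{-1}$ and $e_{i+1}=e_i-f(y_i)V_{i+1}^{-1}g_i$. Expanding, we obtain

$$\langle e_{i+1},V_{i+1}e_{i+1}\rangle=\langle e_i,V_ie_i\rangle+\big(f(y_i)-\langle g_i,e_i\rangle\big)^2-\frac{f(y_i)^2}{1+p_i}.$$

If $\|e_i\|\le2\sqrt n\,d$ and $f(y_i)>\tau d$, the middle term is at most $(\omega d/\tau)^2\le\lambda^2d^2$. By induction, as long as $f(y_j)>\tau d$ for all $j<i\le2n$,

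$$\lambda^2\|e_i\|^2+\sum_{j<i}\frac{f(y_j)^2}{1+p_j}\le(i+1)\lambda^2d^2, \tag{3.5}$$

and in particular $\|e_i\|\le2\sqrt n\,d$.

Suppose that $f(y_j)>\tau d$ for all $j<2n$. Then (3.5) gives $1+p_j>(1+2nL^2)^{1/2}/\lambda$ for each such $j$. Hence

$$\det V_{2n}=\lambda^{2n}\prod_{j<2n}(1+p_j)>(1+2nL^2)^n .$$

This is impossible, because $\|V_{2n}\|\le1+2nL^2$. ∎

When a sweep is unsuccessful we use a slower procedure. Let $\theta=1/(6\sqrt n)$. Given $x\notin S$, each of the following procedures returns the first point $x'$ it meets with $f(x')\le\theta f(x)$.

**Procedure A** (for monotone $F$ with Lipschitz constant $L_F$). Fix $t>0$ with $tL_F<1$. Starting from $z=x$, repeat Tseng's step [22]

$$p=P(z-tF(z)),\qquad z^+=p-t(F(p)-F(z)).$$

**Procedure B** (for any $F$). Fix a sequence $a_1,a_2,\dots$ dense in $R^n$, and try the points $x+f(x)a_j$ in turn.

Procedure B may need a number of trials exponential in $n$. Its role is to show that monotonicity is irrelevant to the local rate.

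**Lemma 3.2.** *Let $S\neq\emptyset$. Both procedures terminate, and Procedure A satisfies $\|x'-s\|\le\|x-s\|$ for all $s\in S$. If Assumption 1 holds at $x^*$, there is $C_0\ge1$ such that, for $x$ near $x^*$, either procedure makes at most $C_0$ steps and $\|x'-x\|\le C_0f(x)$.*

*Proof.* In Procedure A, $(z-z^+)/t-F(p)$ is normal to $X$ at $p$. Monotonicity gives $\langle z-z^+,p-s\rangle\ge0$ for $s\in S$, and hence

$$\|z^+-s\|^2\le\|z-s\|^2-(1-t^2L_F^2)\|r_t(z)\|^2 .$$

Before termination, $\|r_t(z)\|$ is at least a constant multiple of $f(x)$. So the number of steps is $O(\mathrm{dist}(x,S)^2/f(x)^2)$, and $\|x'-x\|\le2\,\mathrm{dist}(x,S)$. The assertions on Procedure A follow.

Procedure B terminates by density and continuity. Under Assumption 1 there is a solution $x+f(x)a$ with $\|a\|\le1/\mu$. A fixed initial segment of $(a_j)$ contains a point within $\theta/L$ of every such $a$. By (2.5), the procedure stops within this segment. ∎

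Write $f_k=f(x_k)$. Our algorithm has two versions:

- **Version I:** $\lambda_k=0$ and $\theta_k=\theta$.
- **Version II,** with a parameter $\sigma>0$: $\lambda_k=f_k^{2\sigma}/(k+1)^2$ and $\theta_k=\min\{\theta,f_k^\sigma\}$.

**Algorithm 3.1.** Choose $x_0\in R^n$. For $k=0,1,\dots$:

*Step 1.* Stop if $f_k=0$. Otherwise make a sweep from $x_k$ with parameter $\lambda_k$.

*Step 2.* Call a point $y$ of the sweep acceptable if

$$f(y)\le\theta_kf_k,\qquad\|y-x_k\|\le f_k\min\Big\{\sqrt{k+1},\ \ln\frac{f_k}{f(y)}\Big\}, \tag{3.6}$$

where the logarithm is $+\infty$ if $f(y)=0$. If there are acceptable points, let $x_{k+1}$ be one with the least value of $f$.

*Step 3.* If there are none, obtain $x_{k+1}$ from $x_k$ by Procedure A or B.

In all cases $f_{k+1}\le\theta f_k$. From now on we assume that the algorithm does not stop at a solution after finitely many iterations.

**Theorem 3.1.** *The following hold for both versions.*

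*(a) If $F$ is monotone and Lipschitz, $S\ne\emptyset$ and Procedure A is used, then $x_k$ converges to a solution from every $x_0$.*

*(b) If Assumption 1 holds at $\bar x\in S$, Procedure B is used and $x_0$ is close enough to $\bar x$, then $x_k$ converges to a solution at which Assumption 1 holds.*

*Proof.* (a) For $s\in S$, Lemma 3.2 and (3.6) give

$$\|x_{k+1}-s\|\le\|x_k-s\|+\sqrt{k+1}\,\theta^kf_0 .$$

So $\|x_k-s\|$ converges for every $s\in S$. The sequence therefore has a cluster point, which lies in $S$ because $f_k\to0$. Taking $s$ to be this point proves convergence.

(b) Take an open ball about $\bar x$ on which the error bound and Lemma 3.2 hold. While the iterates are in it, $\|x_{k+1}-x_k\|\le C_0\sqrt{k+1}\,\theta^kf_0$. The sum of these bounds tends to zero as $x_0\to\bar x$. So the iterates stay in the ball of half the radius and converge to a solution in that smaller closed ball. ∎

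We now come to the main result.

**Theorem 3.2.** *Suppose that the iterates of Algorithm 3.1 converge to a solution $x^*$ satisfying Assumptions 1 and 2. Then the number of evaluations per iteration is bounded, and the following hold.*

*(i) Version I converges R-superlinearly: $\|x_k-x^*\|^{1/k}\to0$.*

*(ii) If $x^*$ is isolated, Version I converges Q-superlinearly. If in addition Assumption 2 holds with order $\gamma$, then $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^{1+\gamma})$.*

*(iii) If Assumption 2 holds with order $\gamma$ and $\sigma<\gamma/3$, then Version II satisfies $f_{k+1}\le f_k^{1+\sigma}$ for large $k$, and $\|x_k-x^*\|=O(\sqrt k\,f_k)$. Here $x^*$ need not be isolated.*

*In (ii) and (iii), Step 3 is used only finitely often.*

*Proof.* The bound on the evaluations follows from Lemma 3.2. Put

$$d_k=\|x_k-x^*\|,\qquad m_k=\min\Big\{\sqrt{k+1},\ \ln\frac{f_k}{f_{k+1}}\Big\}\ge1,\qquad W_k=\sum_{j\ge k}\theta^{j-k}m_j .$$

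For large $j$, both Step 2 and Step 3 give $\|x_{j+1}-x_j\|\le C_0m_jf_j$. Summing over $j\ge k$, we obtain for large $k$

$$d_k\le C_0W_kf_k,\qquad W_k=O(\sqrt k). \tag{3.7}$$

(i) We claim that $W_k\to\infty$. Otherwise $W_k\le D$ along a subsequence. For these $k$, apply Lemma 3.1(i) with $d=C_0Df_k$. The sweep contains a point $y$ with $\|y-x_k\|=O(f_k)$ and $f(y)=o(f_k)$, and this point satisfies (3.6) for large $k$. Hence $f_{k+1}=o(f_k)$ and $m_k\to\infty$ along the subsequence. This contradicts $m_k\le W_k\le D$.

Since $m_k=W_k-\theta W_{k+1}$, it follows that

$$\frac1K\ln\frac{f_0}{f_K}\ge\frac1K\sum_{k<K}m_k\ge\frac{1-\theta}K\sum_{k<K}W_k-\frac{\theta W_K}K\longrightarrow\infty .$$

Thus $f_K^{1/K}\to0$, and (3.7) gives (i).

(ii) Here $\mu d_k\le f_k\le Ld_k$ for large $k$. Lemma 3.1(ii), with $d=d_k$, gives a point with $\|y-x_k\|=O(f_k)$ and $f(y)\le C\omega(d_k)d_k=o(f_k)$. It is acceptable for large $k$. So Step 3 is not used, and

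$$d_{k+1}\le (C/\mu)\,\omega(d_k)\,d_k .$$

(iii) Suppose that Step 3 is used at a large index $k$. Then $\|x_{k+1}-x_k\|\le C_0f_k$, and every later step $j$ has length at most $\sqrt{j+1}\,f_j$. Therefore

$$d_k\le\Big(C_0+\sum_{i\ge1}\theta^i\sqrt{k+1+i}\Big)f_k=\Big(\frac\theta{1-\theta}+o(1)\Big)\sqrt{k+1}\,f_k .$$

As $\theta/(1-\theta)\le1/(5\sqrt n)$, we have

$$d_k\le d:=\frac{\sqrt{k+1}\,f_k}{3\sqrt n}.$$

Because $3\sigma<\gamma$ and $f_k\le\theta^kf_0$, we also have $\omega(d)\le\lambda_k^{3/2}\le1$ for large $k$. By Lemma 3.1(iii), the sweep contains a point with

$$\|y-x_k\|\le\sqrt{k+1}\,f_k,\qquad f(y)\le\frac{Cf_k^{1+\sigma}}{\sqrt{k+1}} .$$

For large $k$ this implies $f(y)\le\theta_kf_k$ and $\ln(f_k/f(y))\ge\sigma\ln(1/f_k)\ge\sqrt{k+1}$. So $y$ is acceptable, a contradiction.

Hence every late iterate comes from Step 2 and satisfies $f_{k+1}\le f_k^{1+\sigma}$. The bound on $d_k$ is (3.7). ∎

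**Corollary 3.1.** *Let $X$ be a product of polyhedral, second-order and semidefinite cones. Let $F$ be monotone and Lipschitz with a locally Lipschitz Jacobian. Suppose that $S\ne\emptyset$ and that Assumption 1 holds at every solution. From any starting point, Version II with $\sigma=1/4$ and Procedure A comes within distance $\epsilon$ of a solution after $N_0+O(n\ln\ln(1/\epsilon))$ evaluations as $\epsilon\to0$. The implied constant is absolute, and $N_0$ depends on the problem and on $x_0$ but not on $\epsilon$.*

*Proof.* Apply Theorem 3.1(a) and Theorem 3.2(iii) with $\gamma=1$. Each late iteration is one sweep of at most $2n$ steps, and multiplies $\ln(1/f_k)$ by at least $5/4$. ∎

The cone structure has entered only through Lemma 2.1. That lemma also holds for the D-gap function of a variational inequality over any nonempty closed convex set [23], and so do Theorems 3.1 and 3.2.

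## 4. Lower bounds

The theory of [16] is stated for arbitrary closed solid convex cones and allows any metric $G$. We show that in this generality superlinear convergence is impossible.

By a *projection method* we mean a deterministic method which knows $F$ and learns about $X$ only by asking for points $P_{X,G}(z)$. It may choose $z$ and $G$ freely at each request, and it proposes a point $x_k$ after the $k$-th answer. This includes every deterministic method based on values and gradients of implicit Lagrangians, even with varying $\alpha$ and $G$. Both lower bounds below use a resisting oracle in the sense of [15].

**Theorem 4.1.** *There are an absolute constant $c>0$ and a monotone affine mapping $F$ on $R^5$ with the following property. For every projection method there is a closed solid convex cone $X$ such that (1.1) has a unique solution $x^*$, Assumption 1 holds at $x^*$, and $\|x_k-x^*\|\ge c^k$ for all $k\ge1$.*

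*Proof.* Write $x=(\xi,s,w,v)$ with $\xi\in R^2$. Let $J$ be the counterclockwise rotation of $R^2$ by $\pi/2$, and let

$$F(x)=(J\xi,\ 1,\ -v,\ w-1).$$

Its linear part is skew-symmetric, so $F$ is monotone.

*The cones.* Let $\mathcal P$ be the set of $C^1$ functions $\varphi$ on $R^2$ for which $\nabla\varphi-\mathrm{id}$ is $\frac12$-Lipschitz. These functions are strongly convex. Define

$$X_\varphi=\{(w\zeta,s,w,v):\ \zeta\in R^2,\ w>0,\ s\ge w\varphi(\zeta)\}\cup Z,\qquad Z=\{(0,s,0,v):s\ge0\}.$$

This is a closed solid convex cone. Its dual consists of the vectors $(a,b,e,0)$ with

$$b\ge0,\qquad\langle a,\zeta\rangle+b\varphi(\zeta)+e\ge0\quad\text{for all }\zeta. \tag{4.1}$$

If $w,b>0$, the vectors $(w\zeta,s,w,v)$ and $(a,b,e,0)$ form an orthogonal pair in $X_\varphi\times X_\varphi^*$ exactly when

$$s=w\varphi(\zeta),\qquad a+b\nabla\varphi(\zeta)=0,\qquad e=-\langle a,\zeta\rangle-b\varphi(\zeta). \tag{4.2}$$

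The condition $F(x)\in X_\varphi^*$ forces $w=1$. So the unique solution is $x^*=(\xi_\varphi,\varphi(\xi_\varphi),1,\varphi(\xi_\varphi))$, where $\xi_\varphi$ is the zero of the strongly monotone mapping $\nabla\varphi+J$.

To check Assumption 1, take $x$ near $x^*$ and let $r=r_1(x)$. Then $p=x-r=(w\zeta,s,w,v)$ and $F(x)-r=(a,b,e,0)$ form such an orthogonal pair, and the second vector is $F(p)+O(\|r\|)$. Thus $w-1$, $b-1$, $a-J\zeta$ and $e+v$ are $O(\|r\|)$. By (4.2), so are $\nabla\varphi(\zeta)+J\zeta$, $s-\varphi(\zeta)$ and $v-\varphi(\zeta)$. Strong monotonicity now gives $\|x-x^*\|=O(\|r\|)$.

*Eight perturbations.* A *state* is a function $\varphi\in\mathcal P$ together with a closed disc of radius $\rho$ about $\xi_\varphi$ on which $\varphi-\frac12\|\cdot\|^2$ is affine. All later changes of $\varphi$ will be supported in this disc. We begin with $\varphi=\frac12\|\cdot\|^2$ and $\rho=1$.

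Fix a smooth function $\chi$ supported in the unit disc and equal to one on the disc of radius $\frac12$. For $i$ modulo 8, put $u_i=(\cos\frac{i\pi}4,\sin\frac{i\pi}4)$ and

$$\varphi_i(\zeta)=\varphi(\zeta)-\eta\rho\,\langle(I+J)u_i,\zeta-\xi_\varphi\rangle\,\chi\Big(\frac{\zeta-\xi_\varphi}\rho\Big).$$

Choose the absolute constant $\eta\in(0,1/4]$ so that the added term has Hessian of norm at most $\frac12$. Since $\nabla\varphi-\mathrm{id}$ is constant on the disc, $\varphi_i\in\mathcal P$. Moreover $\xi_{\varphi_i}=\xi_\varphi+\eta\rho u_i$.

Let $D_i$ be the closed disc of radius $\eta\rho/4$ about $\xi_{\varphi_i}$. These discs are disjoint, the cutoff equals one on them, and each $(\varphi_i,D_i)$ is a state. We have

$$\langle(I+J)(u_i-u_{i+1}),u_{i+1}\rangle=\sqrt2-1,\qquad \|(I+J)(u_i-u_{i+1})\|<1.1,$$

and hence

$$\varphi_{i+1}-\varphi_i\ge\eta^2\rho^2\big(\sqrt2-1-1.1/4\big)>0\quad\text{on }D_{i+1}. \tag{4.3}$$

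*Answering a request.* Given $(z,G)$, let $p_i$ be the $G$-projection of $z$ onto $X_{\varphi_i}$. It is characterized by three conditions: $p_i$ lies in the cone, $G(p_i-z)=(a,b,e,0)$ lies in the dual cone, and these two vectors are orthogonal. We associate a *contact point* $\zeta_i$ with $p_i$ as follows.

- If $p_i\notin Z$, write $p_i=(w\zeta_i,s,w,v)$.
- If $p_i\in Z$ and $b>0$, let $\zeta_i$ minimize $\langle a,\zeta\rangle+b\varphi_i(\zeta)$.
- If $p_i\in Z$ and $b=0$, there is no contact point.

Let $\psi\in\mathcal P$ agree with $\varphi_i$ near the contact point, if there is one. Then $p_i$ is also the projection of $z$ onto $X_\psi$. In the first case this holds because the two convex cones agree near $p_i$. In the other cases $p_i\in X_\psi$, and (4.1) persists because a local minimum of a convex function is global.

We claim that for some $i$ there is no contact point $\zeta_i$ in $D_i$. Suppose instead that $\zeta_i\in D_i$ for all $i$. Then $p_{i+1}\in X_{\varphi_i}$, either by (4.3) or because $p_{i+1}\in Z$. Hence

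$$\|p_i-z\|_G\le\|p_{i+1}-z\|_G\quad\text{for all } i \text{ modulo } 8.$$

All these distances are therefore equal. By uniqueness of the projection, all $p_i$ are the same point $p$.

If $p\notin Z$, all $\zeta_i$ coincide, which is impossible since the $D_i$ are disjoint. If $p\in Z$, then

$$-a/b=\nabla\varphi_i(\zeta_i)=\nabla\varphi(\xi_\varphi)+(\zeta_i-\xi_{\varphi_i})-\eta\rho Ju_i$$

does not depend on $i$. Comparing $i$ with $i+4$ gives $2\eta\rho\le\eta\rho/2$. This proves the claim. For such an $i$ we answer $p_i$ and pass to the state $(\varphi_i,D_i)$. No later change affects this answer.

*Conclusion.* When the method proposes $x_k$, we perturb once more. Of two opposite discs $D_i,D_{i+4}$, one is at distance at least $3\eta\rho/4$ from the $\xi$-component of $x_k$, and we pass to that state. Its radius is $(\eta/4)^{2k}$.

The changes in $\varphi$ and $\nabla\varphi$ decrease geometrically, so the functions converge in $C^1$ to some $\psi\in\mathcal P$. The point $\xi_\psi$ is the limit of the centres, and so lies in all the chosen discs. Every answer is correct for $X=X_\psi$, and $\|x_k-x^*\|\ge(\eta^2/16)^k$. ∎

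It is also natural to ask whether the order obtained in Section 3 could come from a general-purpose secant method for nonsmooth equations, such as one might apply to $r_1(x)=0$. For strongly semismooth equations in one variable there is a quadratically convergent method using only function values [17]. We show that no such deterministic method exists in higher dimensions.

Let $\mathcal E$ be the class of mappings $\Phi:R^n\to R^n$ for which $\Phi-\mathrm{id}$ is $\frac12$-Lipschitz. Each is strongly monotone and has a unique zero $x^*$. If $h\mapsto\Phi(x^*+h)$ is positively homogeneous of degree one, then $\Phi$ is strongly semismooth at $x^*$, with remainder zero.

**Theorem 4.2.** *Let $n\ge2$.*

*(a) For every deterministic method which chooses $x_{k+1}$ from the values $\Phi(x_1),\dots,\Phi(x_k)$, there is $\Phi\in\mathcal E$, positively homogeneous about its zero, with $\|x_k-x^*\|\ge(Ck)^{-3k}$ for all $k\ge1$. Here $C$ depends only on $n$.*

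*(b) There is a deterministic method, using two values per iteration, which converges R-superlinearly for every $\Phi\in\mathcal E$ that is directionally differentiable at $x^*$. If the remainder is $O(\|h\|^{1+\gamma})$ for some $\gamma>0$, then $\|x_k-x^*\|\le k^{-ck}$ for large $k$, with $c=c(n)>0$.*

*Proof.* (a) We construct the inverse of $\Phi$. After $k$ answers $y_1,\dots,y_k$ we keep:

- a mapping $\Psi_k=\mathrm{id}+c_k+Q_k$ with $\Psi_k(y_i)=x_i$ for $i\le k$, where $c_k\in R^n$ and $Q_k$ is positively homogeneous;
- a positively homogeneous real function $N_k$, with Lipschitz constant at most $\Lambda_k\ge1$, such that $N_k(y_i)=1$ for $i\le k$.

Start with $\Psi_0=\mathrm{id}$, $N_0=0$ and $\Lambda_0=1$. Each update will have the form

$$\Psi_{k+1}=\Psi_k+(1-N_k)\delta_k,\qquad\|\delta_k\|\le\rho_k:=\frac1{8(k+1)^2\Lambda_k}.$$

It preserves the earlier answers and keeps the Lipschitz constant of $Q_k$ below $1/4$.

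Given $x_{k+1}$, let $\hat y=\Psi_k^{-1}(x_{k+1})$ and $m=|1-N_k(\hat y)|$. If $m=0$, answer $\hat y$ and change nothing. Otherwise every $y$ with $\|y-\hat y\|\le\rho_km/4$ satisfies $m/2\le|1-N_k(y)|\le2m$. Each such $y$ is a possible answer, since

$$\delta_k=\frac{x_{k+1}-\Psi_k(y)}{1-N_k(y)}$$

has norm at most $\rho_k$ and gives $\Psi_{k+1}(y)=x_{k+1}$.

Let $Y$ be the union of the origin and the rays through $y_1,\dots,y_k$. It lies in $k+1$ hyperplanes. By comparing volumes we can choose $y=y_{k+1}$ in the above ball with $\mathrm{dist}(y,Y)\ge\rho_km/(C_1(k+1))$, where $C_1=C_1(n)$. Set

$$N_{k+1}=N_k+(1-N_k(y))\frac{\mathrm{dist}(\cdot,Y)}{\mathrm{dist}(y,Y)}.$$

This function has the required properties with $\Lambda_{k+1}=(1+16C_1(k+1)^3)\Lambda_k$.

The mappings $\Psi_k$ converge to $\Psi=\mathrm{id}+x^*+Q$, where $x^*=\lim c_k$ and $Q$ is positively homogeneous and $\frac14$-Lipschitz. Its inverse $\Phi$ belongs to $\mathcal E$, is homogeneous about $x^*$, and agrees with all the answers. Since $N_k(y_k)=1$,

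$$\|x_k-x^*\|\ge\tfrac34\|y_k\|\ge\frac3{4\Lambda_k}\ge(Ck)^{-3k}.$$

(b) Put $b_k=\|\Phi(x_k)\|$ and $u_k=\Phi(x_k)/b_k$. For $k\ge2$, let $i\in[k/2,k)$ minimize $\|u_i-u_k\|+b_k/b_i$, and call the minimum $\Theta_k$. Let $x_{k+1}$ be whichever of

$$x_k-\Phi(x_k),\qquad \tilde x_k=x_k-\frac{b_k}{b_i}(x_i-x_k)$$

has the smaller residual. For $k<2$ use the first point. The first point ensures $b_{k+1}\le b_k/2$.

The directional derivative $T=\Phi'(x^*;\cdot)$ has a positively homogeneous, 2-Lipschitz inverse. Hence $(x_j-x^*)/b_j=T^{-1}(u_j)+\varepsilon_j$ with $\varepsilon_j\to0$. Using $\|x_k-x^*\|\le2b_k$, we obtain

$$b_{k+1}\le\tfrac32\|\tilde x_k-x^*\|\le\tfrac32\big(2\Theta_k+\|\varepsilon_i\|+\|\varepsilon_k\|\big)b_k. \tag{4.4}$$

Divide the unit sphere into $O(K^{(n-1)/n})$ cells of diameter at most $K^{-1/n}$, and consider the indices $k\in[K,2K)$. If $u_k$ lies in a cell that was visited in this range at least $\log_2K$ iterations earlier, then $\Theta_k\le2K^{-1/n}$. Only $O(K^{(n-1)/n}\ln K)=o(K)$ indices fail this condition. So (4.4) gives $b_{2K}^{1/K}\to0$.

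With a remainder of order $1+\gamma$ we have $\varepsilon_j=O(2^{-\gamma j})$. Then (4.4) gives $b_{2K}\le(C_2K^{-1/n})^{K-o(K)}b_K$, which proves the last assertion. ∎

Thus, on equations in $\mathcal E$ that are strongly semismooth at their zero, the deterministic cost of accuracy $\epsilon$ has the exact order $\ln(1/\epsilon)/\ln\ln(1/\epsilon)$. Corollary 3.1 needs only order $\ln\ln(1/\epsilon)$. Theorem 4.2 concerns methods that must work on this whole class, and such methods have no identity like (2.7) available.

## 5. Examples

We check our assumptions on two problems to which the local theorem of [16] does not apply. No numerical tests are reported.

**Problem 1.** The first test problem of [16] has $X=R^4_+$, a quadratic mapping $F$, and the degenerate solution $x^*=(\sqrt6/2,0,0,1/2)$. Here $r_1(x)=\min\{x,F(x)\}$. With $a=x_1^*h_1$, the equation $r_1'(x^*;h)=0$ reads

$$h_2=0,\qquad 6a+h_3+3h_4=0,\qquad 2a+2h_3+3h_4=0,\qquad\min\{h_3,\ 6a+2h_3+9h_4\}=0 .$$

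The two middle equations turn the last one into $\min\{4a,-16a\}=0$, so $h=0$. Hence $x^*$ is isolated and satisfies Assumption 1. Assumption 2 holds with order one. By Theorems 3.1(b) and 3.2(ii), Version I converges to $x^*$ locally and Q-quadratically.

**Problem 2.** Let $F(x)=B^T(Bx-b)$, and suppose that $B\hat x=b$ for some interior point $\hat x$ of $X$. Then $S=\{x\in X:Bx=b\}$. Since $F=0$ on $S$, the generalized strict complementarity condition of [16] fails at every solution on the boundary of $X$, and no such solution is isolated.

Assumption 1 nevertheless holds at every solution. Let $x$ range over a bounded set, put $r=r_1(x)$ and $p=x-r\in X$, and let $s$ be the solution nearest to $p$. From $\langle F(x)-r,p-s\rangle\le0$ we get

$$\|Bp-b\|^2=\langle F(p),p-s\rangle\le C\|r\|\,\|p-s\|.$$

Let $p'$ be the projection of $p$ onto $\{x:Bx=b\}$, and let $\delta=\|p'-p\|=O(\|Bp-b\|)$. If $X$ contains the closed ball of radius $\rho$ about $\hat x$, then $(\rho p'+\delta\hat x)/(\rho+\delta)\in S$. So $\|p-s\|=O(\|Bp-b\|)$, and the two estimates give $\mathrm{dist}(x,S)=O(\|r\|)$.

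Corollary 3.1 therefore applies to every strictly feasible second-order or semidefinite feasibility problem of this form, whichever solution the iterates approach.
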